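# Sub-Optimal Local Minima Exist for the Entanglement of Formation with Ensembles of Every Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can local search be trusted to compute the entanglement of formation, provided that it is given enough pure states? The standard numerical methods minimize the average entanglement over decompositions of a mixed state into $k$ pure states. A local minimum that leaves one of the $k$ slots empty is global, which suggests that a large $k$ should remove all sub-optimal local minima.

We show that it does not, and that the error can be asymptotically as large as possible. For every $\varepsilon>0$ and all large $d$, there is an open set of *separable* states on $\mathbb C^d\otimes\mathbb C^d$ that have, for every feasible $k$, a local minimum with average entanglement above $\log d-\varepsilon$. Sub-optimal local minima at every large $k$ also occur on an open set of states for each $d\ge3$, and for some states of two qubits. The proofs adapt a method of Ding, Li and Sun for constructing bad local minima of wide neural networks.

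## 1 Introduction

The entanglement of formation $E_F(\rho)$ is the least average entanglement of an ensemble of pure states whose mixture is $\rho$ [5]. Formulas are known for two qubits [23] and for some symmetric families [20]. For other states one fixes an ensemble size $k$, parameterizes the decompositions by a Stiefel manifold [12], and runs a descent method [4, 17, 18].

This can fail for two reasons. First, $k$ may be too small to contain an optimal ensemble [8]. Taking $k\ge(\operatorname{rank}\rho)^2$ cures this [21]. Second, the method may stop at a local minimum that is not global.

There is a good reason to hope that a large $k$ cures the second failure too. Prager [16] characterized optimal decompositions by a necessary and sufficient condition. A result of this type is that a local minimum with an unused slot is global (Proposition 1 below). Since $(\operatorname{rank}\rho)^2$ slots always suffice, one is led to the following statement.

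**Claim 1 (benign landscape hypothesis).** *For every state $\rho$, if $k$ is large enough, then every local minimum of the average entanglement over decompositions of size $k$ is global.*

We know of no earlier proof or counter-example. We disprove the claim in every dimension. We also disprove its two natural weakenings: that it holds for generic states, and that local minima are at least close to optimal.

### 1.1 Our Contributions

- In high dimension, an open set of separable states has local minima that are almost maximally entangled, at every feasible ensemble size.
- Claim 1 already fails for two qubits, and hence for every larger bipartite system.
- For each $d\ge3$, it fails on an open set of $d\times d$ states.
- All these local minima trap the gradient flow from an open set of initial ensembles.

**Table 1: Conditions of the results.**

| Result | Local dimension | States | Ensemble size | Local versus global value |
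|---|---|---|---|---|
| Thm 1 | $d\ge d_0(\varepsilon)$ | open set, separable | all $k\ge d^2$ | $>\log d-\varepsilon$ versus $<\varepsilon$ |
| Thm 2 | $d=2$ | a state of rank two | all $k\ge2$ | strictly larger |
| Thm 3 | any $d\ge3$ | open set | all $k\ge d^4$ | strictly larger |

### 1.2 Discussions

**Origin of the method.** Ding, Li and Sun [7] construct bad local minima of arbitrarily wide networks. They choose the weights first, and then choose the data so that the residual annihilates the first-order perturbations of each neuron and has a fixed sign on the second-order ones. A neuron with this property can be split into any number of copies. They also make the example survive perturbation of the data. We follow that plan, with pure states as neurons and a Lagrange multiplier as the residual. The new difficulties are that the data must be separable and of full rank, and that the objective is not twice differentiable.

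**Optimization over measurements.** Decompositions of $\rho$ correspond to rank-one measurements on a purifying system. The Holevo information that such a measurement gives about the first party is $S(\rho_A)$ minus the average entanglement [13]. Theorem 1 therefore gives locally optimal rank-one measurements, with arbitrarily many outcomes, that extract less than $\varepsilon$ when more than $\log d-2\varepsilon$ is available.

### 1.3 Notation, Terminology and Organization

Logarithms are natural. We write $\mathcal H=\mathbb C^d\otimes\mathbb C^d$ and $D=d^2$. Inner products are conjugate-linear in the first argument, and $xy^\dagger$ is the outer product. The rank, singular values, rows and columns of $x\in\mathcal H$ are those of its $d\times d$ coefficient matrix. "Open" refers to the set of all states, so a nonempty open set has positive measure. Local minima need not be strict, and "bad" means not global.

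Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the results, Section 5 outlines the proofs, and Section 6 proves Theorem 1. The remaining proofs are in the appendices.

## 2 Related Works

### 2.1 Evidence on Sub-Optimal Local Minima

**Small ensembles.** Some separable states need more product vectors than their rank [8]. For small $k$, even the global minimum is then positive. This obstruction disappears as $k$ grows.

**Numerical evidence.** Adriazola and Roszak [3] report difficulty in searching the convex roof landscape at low purity, and conjecture that non-convexity is the cause. Experiments cannot decide what happens for all $k$.

**Hardness.** Computing $E_F$ is NP-hard [11]. This does not produce bad local minima, since a descent direction may exist and be hard to find. It also says nothing about a fixed dimension.

**Symmetric states.** Terhal and Vollbrecht [20] reduce the isotropic case to the convex envelope of a non-convex function of one variable. Theorem 3 combines their formula with our Lemma 2. That mechanism gives neither separable nor two-qubit examples.

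### 2.2 Other Related Works

Splitting a unit to obtain local minima of a larger model goes back to Fukumizu and Amari [9]. The divergence of the second derivative of entanglement at rank-deficient vectors was used by Gour and Friedland [10]. The vectors $x_s$ below resemble those that define grid states [15], and the phase averaging that makes their mixture separable is standard. Lemma 5 is a weak form of known non-defectivity theorems for Segre varieties [1]. We include the short argument of Blomenhofer and Casarotti [6].

## 3 Ensemble Model

### 3.1 Pure States

For $x\in\mathcal H$ with singular values $\sigma_i$, let
$$f(x)=-\sum_i\sigma_i^2\log\frac{\sigma_i^2}{\|x\|^2},\qquad f(0)=0 .$$
This is $\|x\|^2$ times the entanglement entropy of $x/\|x\|$. Thus $f(\alpha x)=|\alpha|^2f(x)$ and $0\le f(x)\le\|x\|^2\log d$.

Since $t^2\log t^2$ is an even $C^1$ function, $f$ is $C^1$. Write $df(x)v=2\operatorname{Re}\langle\nabla f(x),v\rangle$. Then $\nabla f(x)$ is obtained from $x$ by replacing each $\sigma_i$ with $-\sigma_i\log(\sigma_i^2/\|x\|^2)$.

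Call $x\ne0$ *flat* if its nonzero singular values are equal. A flat vector of rank $r$ has $\nabla f(x)=(\log r)x$. Product vectors are flat of rank one.

### 3.2 Decompositions and Objective

For $k\ge\operatorname{rank}\rho$, define
$$\mathcal M_k(\rho)=\Big\{X=[x_1,\dots,x_k]:\ \sum_i x_ix_i^\dagger=\rho\Big\},\qquad E(X)=\sum_if(x_i).$$
The set $\mathcal M_k(\rho)$ is a compact manifold, and all columns lie in the range of $\rho$. The least value of $E$ over all sizes is $E_F(\rho)$. It vanishes exactly when $\rho$ is separable.

Two operations will be used repeatedly.

- *Splitting* replaces a column $x$ by $j$ copies of $x/\sqrt j$. It preserves $\rho$ and $E$.
- *Reduction* applies to any set of more than $D^2$ nonzero columns. Their outer products satisfy a real linear relation, whose coefficients have both signs. Rescaling these columns along the relation, in a direction that does not increase $E$, makes one of them vanish.

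For a Hermitian operator $\Lambda$, put $g(x)=f(x)-\langle x,\Lambda x\rangle$. Every decomposition of $\rho$ satisfies
$$E(X)=\operatorname{tr}\Lambda\rho+\sum_ig(x_i).\tag{1}$$
By homogeneity, $\nabla f(x)=\Lambda x$ implies $g(x)=0$.

## 4 Main Theorems and Discussions

### 4.1 Examples of Bad Local Minima

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $d_0$ such that, for every $d\ge d_0$, there is a nonempty open set $\mathcal O$ of separable states on $\mathbb C^d\otimes\mathbb C^d$ with the following property. For every $\rho\in\mathcal O$ and every $k\ge d^2$, the function $E$ on $\mathcal M_k(\rho)$ has a local minimum of value greater than $\log d-\varepsilon$. Its global minimum is less than $\varepsilon$, and is $0$ when $k\ge d^4$.*

The set $\mathcal O$ does not depend on $k$. Its states have full rank, so no smaller $k$ is feasible. Since $0\le E\le\log d$, the gap is asymptotically the largest possible.

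High dimension is needed only for the size of the gap and for separability.

**Theorem 2.** *There is a two-qubit state $\rho$ of rank two such that $E$ has a sub-optimal local minimum on $\mathcal M_k(\rho)$ for every $k\ge2$.*

Embedding the qubits in larger spaces changes neither $\mathcal M_k(\rho)$ nor $E$. So Claim 1 fails whenever both local dimensions are at least two.

**Theorem 3.** *For every $d\ge3$ there is a nonempty open set of states $\rho$ on $\mathbb C^d\otimes\mathbb C^d$ such that $E$ has a sub-optimal local minimum on $\mathcal M_k(\rho)$ for every $k\ge d^4$.*

**Corollary 1.** *Let $X_*$ be any of these local minima, and fix a smooth Riemannian metric on $\mathcal M_k(\rho)$. Every trajectory of the gradient flow of $E$ that starts close enough to $X_*$ has $E\ge E(X_*)$ at all times.*

In particular, the flow from a uniformly random decomposition fails with positive probability.

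### 4.2 No Bad Local-Min with an Empty Slot

The next statement is a form of the known optimality conditions [4, 16]. We claim no novelty for it.

**Proposition 1.** *A local minimum of $E$ on $\mathcal M_k(\rho)$ that has a zero column has value $E_F(\rho)$.*

Our examples are consistent with this, because all their columns are nonzero. Spare slots are filled by splitting. Moving all the weight from one copy to another keeps $E$ constant and ends at a point that is no longer a local minimum. This is not a small move, and by Corollary 1 the gradient flow does not make it.

## 5 Proof Overview

### 5.1 Proof Overview of Theorem 1

By (1), it is natural to choose $\Lambda$ and a family of critical points of $g$ first, and to define $\rho$ as their mixture afterwards.

We start with $n$ orthogonal flat vectors $x_s$ of rank close to $d$, whose discrete Fourier transforms are product vectors. Their mixture is separable. We take $\Lambda$ to be about $\log d$ on their span $S$ and zero on $S^\perp$.

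Each $x_s$ is then a local minimum of $g$. A perturbation of size $t$ that raises the rank costs order $t^2\log(1/t)$. A perturbation that preserves the rank has a definite component in $S^\perp$, which $\Lambda$ penalizes. Hence the $x_s$ can be split freely.

To reach full rank, we add a product basis of $S^\perp$ with small weights. These vectors are critical points of $g$, but need not be local minima. We choose them so that they cannot move, with $\rho$ fixed, unless some column raises its rank. A compactness argument then handles perturbations of $\rho$, uniformly in $k$.

### 5.2 Proof Overview of Theorems 2 and 3

Here every column is a local minimum of $g$. For two qubits, the columns are the contact points of a double tangent to a function of one variable. For Theorem 3, they come from a tangent line that supports the Terhal–Vollbrecht function locally but not globally.

## 6 Proof of Theorem 1

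### 6.1 Preliminaries

Let $x$ be flat, and let $P$ and $Q$ be the orthogonal projections of minimal rank with $PxQ=x$. The *normal part* of a perturbation $v$ of $x$ is
$$v^{\mathrm n}=(I-P)\,v\,(I-Q).$$
The space $T_x=\{v:v^{\mathrm n}=0\}$ is the tangent space at $x$ to the matrices of the same rank.

**Lemma 1.** *Let $x$ be flat of rank $r$, and let $\Lambda x=(\log r)x$. For every $L>0$ and all sufficiently small $v$,*
$$g(x+v)\ge\langle v,(\log r-6-\Lambda)v\rangle+L\|v^{\mathrm n}\|^2 .$$

**Lemma 2.** *Let $\rho$ have full rank, let $\Lambda$ be Hermitian, and let $0\le m<D$. Let $K\subset\mathcal H^m$ be compact, and let $U\subset\mathcal H$ be closed and invariant under multiplication by complex scalars. Call a decomposition admissible if its first $m$ columns form a point of $K$ and its other columns lie in $U$. Assume:*

*(a) $g>0$ on $\partial U\setminus\{0\}$.*

*(b) Every admissible decomposition of $\rho$, of any size, has $E\ge\operatorname{tr}\Lambda\rho$. In case of equality, its first $m$ columns form an interior point of $K$, and every column satisfies $\nabla f(x)=\Lambda x$.*

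*(c) Equality holds for some admissible decomposition of size $k_0$.*

*Then for every $\varepsilon'>0$ there is a neighborhood of $\rho$ such that, for every $\rho'$ in it and every $k\ge k_0$, the function $E$ has a local minimum on $\mathcal M_k(\rho')$ with value within $\varepsilon'$ of $\operatorname{tr}\Lambda\rho$.*

**The entangled vectors.** Fix $\delta\in(0,1/10)$ with $(1-\delta)^4>e^{-\varepsilon/2}$. For large $d$, the prime number theorem gives a prime $n\in[(1-\delta)d,d]$. Label $n$ of the standard basis vectors of $\mathbb C^d$ by $\mathbb Z_n$. For $\mathcal A,\mathcal B\subset\mathbb Z_n$, define
$$x_s=\sum_{a\in\mathcal A,\ b\in\mathcal B,\ a+b=s}|a\rangle\otimes|b\rangle,\qquad s\in\mathbb Z_n .$$
These are partial permutation matrices with disjoint supports. Let $r_s$ be the number of nonzero entries of $x_s$. For $t\ne s$, let $r_{s,t}$ count the nonzero entries of $x_t$ that share neither a row nor a column with a nonzero entry of $x_s$.

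**Lemma 3.** *For large $n$, the sets can be chosen so that $n-|\mathcal A|$ and $n-|\mathcal B|$ lie in $[\delta n/2,\,n/4]$, and*
$$r_s\ge(1-\delta)^3n,\qquad r_{s,t}\ge\tfrac12\delta^2r_t\qquad(s\ne t).$$

Fix such sets. Then $x_s$ is flat of rank $r_s$, and
$$\log d-\varepsilon/2<\log r_s\le\log d.\tag{2}$$
Let $S$ be the span of the $x_s$. The space $T_{x_s}$ consists of the matrices supported on the union of the rows and columns occupied by $x_s$. Since $r_{s,t}>0$,
$$T_{x_s}\cap S=\mathbb Cx_s.\tag{3}$$
With $\omega=e^{2\pi i/n}$, the vectors
$$p_l=\sum_s\omega^{ls}x_s=\Big(\sum_{a\in\mathcal A}\omega^{la}|a\rangle\Big)\otimes\Big(\sum_{b\in\mathcal B}\omega^{lb}|b\rangle\Big),\qquad l\in\mathbb Z_n,$$
form a product basis of $S$, and
$$\sum_sx_sx_s^\dagger=\frac1n\sum_lp_lp_l^\dagger.\tag{4}$$

**The product vectors.** Put $m=D-n$.

**Lemma 4.** *For large $d$, the space $S^\perp$ has a basis of product vectors $y_1,\dots,y_m$ with the following property. Suppose that $h_s\in T_{x_s}$ and $w_j\in T_{y_j}$, that all $\langle x_s,h_s\rangle$ and $\langle y_j,w_j\rangle$ are real, and that*
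$$\Gamma(h,w):=\sum_s(x_sh_s^\dagger+h_sx_s^\dagger)+\sum_j(y_jw_j^\dagger+w_jy_j^\dagger)=0 .$$
*Then all $h_s$ and $w_j$ vanish.*

**The multiplier and the state.** Define $\Lambda$ by $\Lambda x_s=(\log r_s)x_s$ and $\Lambda|_{S^\perp}=0$. Every $x_s$ and every $y_j$ satisfies $\nabla f(x)=\Lambda x$.

Rescale all the $x_s$ and $p_l$ by one positive constant, and all the $y_j$ by another. This preserves (3), (4) and Lemma 4. By (2), if the $y_j$ are made small enough, we can arrange that
$$\rho=\sum_jy_jy_j^\dagger+\sum_sx_sx_s^\dagger$$
has trace one and
$$\operatorname{tr}\Lambda\rho>\log d-\varepsilon/2.\tag{5}$$
The state $\rho$ has full rank.

### 6.2 Existence of Local Minimum

**Step 1: estimates for one column.** Let $v\in T_{x_s}$ be orthogonal to $x_s$. For $t\ne s$, the matrix $v$ vanishes on $r_{s,t}$ of the $r_t$ cells occupied by $x_t$. Apply Cauchy–Schwarz on each of these disjoint supports. By Lemma 3 and (2),
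$$\langle v,\Lambda v\rangle\le(1-\delta^2/2)(\log d)\|v\|^2\le(\log r_s-7)\|v\|^2,$$
provided that $\delta^2\log d\ge16$. Fix such a $d$. Below, the constants $C_i$ may depend on the vectors already chosen, but not on $L$, $\eta$ or the ensemble size.

Decompose an arbitrary $v\perp x_s$ into $v-v^{\mathrm n}$ and $v^{\mathrm n}$. The last inequality applies to the first part and gives
$$\langle v,(\log r_s-6-\Lambda)v\rangle\ge\tfrac12\|v\|^2-C_0\|v^{\mathrm n}\|^2 .$$
Hence, by Lemma 1, for every $L$ and all sufficiently small $\eta>0$,
$$g(x_s+v)\ge\tfrac12\|v\|^2+L\|v^{\mathrm n}\|^2\qquad(v\perp x_s,\ \|v\|\le\eta),\tag{6}$$
$$g(y_j+w)\ge-C_1\|w\|^2+L\|w^{\mathrm n}\|^2\qquad(\|w\|\le\eta).\tag{7}$$

**Step 2: admissible decompositions.** Set
$$U=\bigcup_s\{\alpha(x_s+v):\ \alpha\in\mathbb C,\ v\perp x_s,\ \|v\|\le\eta\},$$
$$K=\Big\{(y_1',\dots,y_m'):\ \min_{|\zeta|=1}\|\zeta y_j'-y_j\|\le\eta\ \text{ for all }j\Big\}.$$
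Condition (a) of Lemma 2 follows from (6). Condition (c) holds with $k_0=D$, by the definition of $\rho$. It remains to prove (b).

Take an admissible decomposition $X$ of $\rho$. After a change of phases, its first $m$ columns are $y_j+w_j$, with $\|w_j\|\le\eta$ and $\langle y_j,w_j\rangle$ real. Its other columns are $\alpha_i(x_{s(i)}+v_i)$, as in the definition of $U$. Put
$$V=\sum_i|\alpha_i|^2\|v_i\|^2,\qquad W=\sum_j\|w_j\|^2,\qquad N=\sum_i|\alpha_i|^2\|v_i^{\mathrm n}\|^2+\sum_j\|w_j^{\mathrm n}\|^2 .$$
By (1), (6) and (7),
$$E(X)-\operatorname{tr}\Lambda\rho\ge\tfrac12V-C_1W+LN.\tag{8}$$

**Step 3: merging the copies.** Define
$$\beta_s=\sum_{s(i)=s}|\alpha_i|^2,\qquad h_s=\tfrac12(\beta_s-1)x_s+\sum_{s(i)=s}|\alpha_i|^2v_i .$$
Since $\operatorname{tr}\rho=1$, we have $\beta_s\le\|x_s\|^{-2}$. Therefore $V+W\le C_2\eta^2$. Each $\langle x_s,h_s\rangle$ is real, and Cauchy–Schwarz gives $\sum_s\|h_s^{\mathrm n}\|^2\le C_3N$.

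Expanding the constraint $XX^\dagger=\rho$ yields
$$\Gamma(h,w)=-\sum_i|\alpha_i|^2v_iv_i^\dagger-\sum_jw_jw_j^\dagger .$$
The right side has Frobenius norm at most $V+W$.

By Lemma 4, the real-linear map $(h,w)\mapsto(\Gamma(h,w),h^{\mathrm n},w^{\mathrm n})$ is injective on the tuples whose inner products with the base vectors are real. This space is finite-dimensional and does not depend on the ensemble size. Consequently
$$W\le C_4\big(N+(V+W)^2\big).$$
Put $C_5=(C_1+\frac12)C_4$. Then (8) becomes
$$E(X)-\operatorname{tr}\Lambda\rho\ge\tfrac12(V+W)+(L-C_5)N-C_5(V+W)^2 .$$
Choose $L=C_5$. Then choose $\eta$ so that (6) and (7) hold and $C_5C_2\eta^2\le1/4$. We obtain
$$E(X)-\operatorname{tr}\Lambda\rho\ge\tfrac14(V+W).$$
If the left side is zero, then $V=W=0$. The first $m$ columns are then the $y_j$ up to phase, and the others are multiples of the $x_s$. This proves (b).

Apply Lemma 2 with $\varepsilon'=\varepsilon/2$, and use (5). For every $\rho'$ in some neighborhood of $\rho$ and every $k\ge D$, there is a local minimum on $\mathcal M_k(\rho')$ with value above $\log d-\varepsilon$.

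### 6.3 Sub-Optimality of Constructed Local-Min

By (4), the $D$ product vectors $y_j$ and $p_l/\sqrt n$ form a decomposition $X_{\rm p}$ of $\rho$. So $\rho$ is separable. For $\rho'$ near $\rho$, the decomposition $\rho'^{1/2}\rho^{-1/2}X_{\rm p}$ of $\rho'$ has $E<\varepsilon$. It can be padded with zero columns to any size.

The separable states form a convex set. It has nonempty interior, because product states span the Hermitian operators. Its interior therefore meets every neighborhood of $\rho$. Let $\mathcal O$ be the intersection of this interior with a small open neighborhood of $\rho$. For states in $\mathcal O$, reduction gives a decomposition with $E=0$ whenever $k\ge D^2$. This proves Theorem 1. ∎

## 7 Conclusion

No ensemble size removes all bad local minima from the minimization that defines the entanglement of formation. They occur for two qubits, and in high dimension they make an open set of separable states look almost maximally entangled.

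Our dimension threshold is very large, and we have not estimated the probability of being trapped. We also do not know the smallest dimension in which a separable state has bad local minima at every size, or whether full-rank two-qubit states can have them.

## Appendix A: Proof of Theorem 2

A unit two-qubit vector $x$ has entanglement $\mathcal E(c)=h_2\big(\frac{1+w}2\big)$. Here $h_2$ is the binary entropy, $c=2|\det x|$ and $w=\sqrt{1-c^2}$. Differentiating gives
$$\frac{\mathcal E'(c)}c=\frac{\operatorname{artanh}w}{w},\qquad\mathcal E''(c)=\frac{\operatorname{artanh}w-w}{w^3}>0 .$$
As $c\to0$, these equal $\log(2/c)+o(1)$ and $\log(2/c)-1+o(1)$, respectively.

### A.1 Construction of the Multiplier

For small $\kappa>0$, let
$$e_0=\cos\theta\,|00\rangle+\sin\theta\,|11\rangle,\qquad e_1=\cos\phi\,|01\rangle+\sin\phi\,|10\rangle,$$
where $\sin2\theta=\kappa/4$ and $\sin2\phi=3\kappa/4$. Up to phase, the unit vectors in their span are
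$$z(u,\psi)=\sqrt{1-u}\,e_0+\sqrt u\,e^{i\psi}e_1 .$$
With $Y=Y(u)=\sqrt{u(1-u)}$, they have
$$c^2=\kappa^2\big[(u-\tfrac14)^2+\tfrac34Y^2\sin^2\psi\big].$$

Consider $G_\mu(u,\psi)=\mathcal E(c)+4\kappa^2\mu Y\cos\psi$, which is even in $\psi$. At $\psi=0$ and $1/4<u<1$, using $Y''=-1/(4Y^3)$, we find
$$\partial_u^2G_\mu=\kappa^2Y^{-3}\big(P(u)-\mu\big),\qquad\partial_\psi^2G_\mu=4\kappa^2Y\big(Q(u)-\mu\big),\tag{9}$$
where
$$P(u)=\mathcal E''(c)Y^3,\qquad Q(u)=\tfrac3{16}\,Y\,\mathcal E'(c)/c,\qquad c=\kappa(u-\tfrac14).$$

Put $\kappa=2Me^{-M}$ and $u=\frac14+\tau/M$, with $\tau\in[\frac18,\frac13]$. Let $Y_0=Y(\frac14)$, so that $Y_0^2=3/16$. Then $\log(2/c)=M-\log\tau$ and $Y/Y_0=1+\frac{4\tau}{3M}+O(M^{-2})$. As $M\to\infty$, uniformly in $\tau$,
$$P/Y_0^3=M-1-\log\tau+4\tau+o(1),\qquad Q/Y_0^3=M-\log\tau+\tfrac43\tau+o(1).$$
The function $4\tau-\log\tau$ has its unique minimum at $\tau=1/4$. Also $1-\frac83\tau\ge\frac19$ on the interval.

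Fix a large $M$. Then $Q>P$ on the corresponding interval of $u$, and $P$ attains its minimum $\mu_*$ there at an interior point $u_*$. Since $P$ is analytic and nonconstant, there is a compact interval $J$ around $u_*$ on which $Q>\mu_*$, and on which $P>\mu_*$ except at $u_*$.

By (9), $G_{\mu_*}(\cdot,0)$ is strictly convex on $J$. For $\mu>\mu_*$, the function $G_\mu(\cdot,0)$ has negative second derivative at $u_*$, so it lies strictly above its convex envelope there. Hence it has an affine minorant $\ell$ on $J$ that touches it at two points $u_1<u_*<u_2$.

As $\mu\downarrow\mu_*$ we have $u_2-u_1\to0$. Otherwise a limiting line would support a strictly convex function at two distinct points. Fix $\mu$ so close to $\mu_*$ that $u_1,u_2$ are interior to $J$ and $Q>\mu$ on $J$. By (9),
$$G_\mu(u,\psi)\ge G_\mu(u,0)\ge\ell(u)\qquad(u\in J,\ |\psi|\text{ small}).$$

The functions $1$, $u$ and $Y\cos\psi$ are Hermitian forms evaluated at $z(u,\psi)$. So there is a Hermitian $\Lambda$ with $g(z)=G_\mu-\ell$. By homogeneity, $g$ restricted to $\operatorname{span}(e_0,e_1)$ has a local minimum of value zero at every nonzero multiple of $z_1=z(u_1,0)$ or $z_2=z(u_2,0)$.

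### A.2 Local Minimality and Sub-Optimality

Let $\rho=\frac12(z_1z_1^\dagger+z_2z_2^\dagger)$, and split this decomposition into $k$ nonzero columns. All decompositions of $\rho$ lie in $\operatorname{span}(e_0,e_1)$, so (1) shows that this one is a local minimum. Its value is $\frac12(\mathcal E(c_1)+\mathcal E(c_2))$, where $c_i=\kappa(u_i-\frac14)$.

Put $\bar u=(u_1+u_2)/2$. In the basis $e_0,e_1$, the matrix $\rho$ is real with diagonal $(1-\bar u,\bar u)$. It is therefore a mixture of $z(\bar u,0)$ and $z(\bar u,\pi)$. That decomposition has value $\mathcal E(\frac{c_1+c_2}2)$, which is smaller because $\mathcal E$ is strictly convex. ∎

## Appendix B: Proof of Theorem 3

Let $\Phi=d^{-1/2}\sum_a|aa\rangle$, and let
$$\rho_t=t\,\Phi\Phi^\dagger+\frac{1-t}{D-1}(I-\Phi\Phi^\dagger).$$
We use the following results of Terhal and Vollbrecht [20]. For $t\in[1/d,1]$, the least entanglement of a unit vector $x$ with $|\langle\Phi,x\rangle|^2=t$ is
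$$R(t)=h_2(\gamma)+(1-\gamma)\log(d-1),\qquad\gamma=\tfrac1d\big(\sqrt t+\sqrt{(d-1)(1-t)}\big)^2 .$$
Averaging $xx^\dagger$ over the local unitaries $Z\otimes\bar Z$ gives $\rho_t$, and $E_F(\rho_t)$ is the convex envelope of $R$ at $t$.

At $t_*=4(d-1)/d^2$ we have $\gamma=1-1/d$, and
$$R(t_*)=\log d-\frac{d-2}d\log(d-1),\qquad R'(t_*)=\frac d{d-2}\log(d-1).$$
So the tangent at $t_*$ meets the graph again at $(1,\log d)$. This tangent is negative at $1/d$, whereas $R(1/d)=0$. Since $R$ is analytic on $(1/d,1)$ and not affine, $R''$ takes both signs.

At a point where $R''$ changes sign, the tangent crosses the graph. Moving slightly, we find $t_0$ with $R''(t_0)>0$ whose tangent $\ell$ exceeds $R$ somewhere. It follows that $E_F(\rho_{t_0})<R(t_0)$.

Choose $\eta$ so that $R(t)>\ell(t)$ for $0<|t-t_0|\le\eta$. Define $\Lambda$ by $\langle x,\Lambda x\rangle=\ell(|\langle\Phi,x\rangle|^2)$ for unit $x$. Take $m=0$ and
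$$U=\big\{x:\ \big||\langle\Phi,x\rangle|^2-t_0\|x\|^2\big|\le\eta\|x\|^2\big\}.$$
Then $g\ge0$ on $U$ and $g>0$ on $\partial U\setminus\{0\}$. Nonzero zeros of $g$ in $U$ are interior minima, hence critical points. So (a) and (b) of Lemma 2 hold for $\rho_{t_0}$.

Averaging a vector that attains $R(t_0)$ and applying Carathéodory's theorem gives (c), with $k_0\le D^2$. Thus all states near $\rho_{t_0}$ have local minima with value close to $R(t_0)$, for every $k\ge D^2$. Transporting an optimal decomposition of $\rho_{t_0}$, as in Section 6.3, shows that these local minima are not global. ∎

## Appendix C: Proofs of Corollary 1 and Proposition 1

**Corollary 1.** This is the standard stability argument of [2]. Work in a small semialgebraic coordinate ball around $X_*$ on which $E\ge E_*:=E(X_*)$. The function $E$ is $C^1$ and definable in the real exponential field, which is o-minimal [22].

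Kurdyka's inequality [14] then gives an increasing function $\Psi$, of class $C^1$ on an interval $(0,t_0)$ and with $\Psi(0+)=0$, such that
$$\|\operatorname{grad}\Psi(E-E_*)\|\ge1\quad\text{wherever }0<E-E_*<t_0\text{ in the ball}.$$
So a trajectory starting at $X_0$ near $X_*$ has length at most $\Psi(E(X_0)-E_*)$ while it stays in the ball. If it reaches the level $E_*$, it stops. Hence it never leaves the ball when $X_0$ is close enough to $X_*$. ∎

**Proposition 1.** Work in the range of $\rho$, where $X\mapsto XX^\dagger$ is a submersion at every decomposition. A local minimum therefore has a Hermitian multiplier $\Lambda$ for which all its columns are critical points of $g$, with value zero.

Given $v$ in the range, put $\sqrt t\,v$ in the empty slot, and multiply the other columns by $(\rho-tvv^\dagger)^{1/2}\rho^{-1/2}=I+O(t)$. By (1), $E$ changes by $tg(v)+o(t)$. Hence $g\ge0$ on the range, and (1) gives global optimality among all sizes. ∎

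## Appendix D: Proof of Lemma 1

By homogeneity, assume $\|x\|=1$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $x+v$, and put
$$q=\|x+v\|^2,\qquad q'=\sum_{i\le r}\sigma_i^2,\qquad\tau^2=q-q' .$$
Mirsky's inequality for singular values gives
$$\sum_{i\le r}(\sigma_i-r^{-1/2})^2+\tau^2\le\|v\|^2 .$$
We estimate $f(x+v)-q\log r=-\sum_i\sigma_i^2\log(r\sigma_i^2/q)$ in two parts.

For $i\le r$, use $\log t\le t-1$ and $\sum_{i\le r}\sigma_i^4\le q'^2/r+\sum_{i\le r}(\sigma_i^2-1/r)^2$. These terms contribute at least
$$q'-\frac{q'^2}q-\frac rq\sum_{i\le r}(\sigma_i-r^{-1/2})^2(\sigma_i+r^{-1/2})^2\ge-5\|v\|^2$$
for small $v$, because $q'\le q$ and $\frac rq(\sigma_i+r^{-1/2})^2\to4$.

For $i>r$ we have $\sigma_i\le\|v\|$. For small $v$, these terms therefore contribute at least $2L\tau^2$.

Let $x+w$ be a nearest matrix of rank at most $r$ to $x+v$. Then $\|w-v\|=\tau$ and $\|w\|\le2\|v\|$. The Schur complement of the invertible $r\times r$ block of $x+w$ vanishes, so $w^{\mathrm n}=O(\|v\|^2)$. Thus $\|v^{\mathrm n}\|^2\le2\tau^2+O(\|v\|^4)$, and $2L\tau^2\ge L\|v^{\mathrm n}\|^2-\|v\|^2$ for small $v$.

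Altogether,
$$f(x+v)\ge q\log r-6\|v\|^2+L\|v^{\mathrm n}\|^2 .$$
Subtract $\langle x+v,\Lambda(x+v)\rangle$ and use $(\log r-\Lambda)x=0$. ∎

## Appendix E: Proof of Lemma 2

Suppose that the conclusion fails for some $\rho_\nu\to\rho$ and $k_\nu\ge k_0$.

Let $X_0$ be the decomposition in (c). By (a) and (b), its first $m$ columns form an interior point of $K$, and its other nonzero columns are interior to $U$. Hence $\rho_\nu^{1/2}\rho^{-1/2}X_0$, padded with zeros, is admissible for large $\nu$. Its value tends to $\operatorname{tr}\Lambda\rho$.

Let $X_\nu$ minimize $E$ over the compact set of admissible points of $\mathcal M_{k_\nu}(\rho_\nu)$. By reduction, we may assume that at most $D^2$ of its columns after the $m$-th are nonzero. Ignoring surplus zero columns and passing to a subsequence, $X_\nu$ converges to an admissible decomposition $X_\infty$ of $\rho$. It has $E(X_\infty)\le\operatorname{tr}\Lambda\rho$, so it is an equality case of (b).

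Choose $D$ linearly independent columns of $X_\infty$, and let $B_\nu$ be the matrix of the corresponding columns of $X_\nu$. By (a) and (b), for large $\nu$ these columns can be perturbed without losing admissibility. Applying $\nabla f$ to each column, (b) also gives
$$\Lambda_\nu:=\nabla f(B_\nu)B_\nu^{-1}\to\Lambda .$$

Suppose that a column $z\ne0$ of $X_\nu$, after the $m$-th, lies in $\partial U$. It is not a column of $B_\nu$. Put $c=B_\nu^{-1}z$. For small $t\ge0$, replace $z$ by $\sqrt{1-t}\,z$ and $B_\nu$ by $B_\nu(I+tcc^\dagger)^{1/2}$. This is an admissible decomposition of $\rho_\nu$. The derivative of $E$ at $t=0$ is
$$-f(z)+\operatorname{Re}\langle\Lambda_\nu z,z\rangle\le-g(z)+\|\Lambda_\nu-\Lambda\|\,\|z\|^2 .$$
By (a) and compactness, $g(z)/\|z\|^2$ is bounded below by a positive constant on $\partial U\setminus\{0\}$. So the derivative is negative for large $\nu$, which contradicts minimality.

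Thus every nonzero column after the $m$-th is interior to $U$. There is at least one, because $m<D$. Split it so as to fill the zero columns after the $m$-th. The result is an admissible minimizer that has a whole neighborhood of admissible points. It is therefore a local minimum on $\mathcal M_{k_\nu}(\rho_\nu)$. Its value tends to $\operatorname{tr}\Lambda\rho$, contrary to the choice of $\rho_\nu$ and $k_\nu$. ∎

## Appendix F: Proof of Lemma 3

Put each element of $\mathbb Z_n$ in $\mathcal A$, and in $\mathcal B$, independently with probability $1-\delta$. Both sets have mean size $(1-\delta)n$, and $r_s$ has mean $(1-\delta)^2n$.

The number $r_{s,t}$ counts the $a\in\mathbb Z_n$ with
$$a\in\mathcal A,\qquad t-a\in\mathcal B,\qquad s-a\notin\mathcal B,\qquad s-t+a\notin\mathcal A .$$
For $s\ne t$ these four events are independent, so its mean is $(1-\delta)^2\delta^2n$.

Changing one of the $2n$ random choices changes each count by at most $2$. By McDiarmid's inequality and a union bound, all $O(n^2)$ counts are within $n^{2/3}$ of their means with probability tending to one. ∎

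## Appendix G: Proof of Lemma 4

Let $A_0$ and $B_0$ be the coordinate subspaces of $\mathbb C^d$ indexed by $\mathcal A$ and $\mathcal B$. Their orthogonal complements $A_1$ and $B_1$ have dimension at least $\delta d/4$. Note that $S\subset A_0\otimes B_0$.

### G.1 Product Vectors Span $S^\perp$

It is enough to treat $S^\perp\cap(A_0\otimes B_0)$, which has codimension $n$ in $A_0\otimes B_0$.

Write $\tilde u(l)=\sum_a\omega^{-la}u_a$, and call the support of $\tilde u$ the *spectrum* of $u$. Then $\langle p_l,u\otimes v\rangle=\tilde u(l)\tilde v(l)$ for $u\in A_0$ and $v\in B_0$. Let $\mathcal R$ be the span of the tensors $u\otimes v$ with disjoint spectra. Then $\mathcal R\subset S^\perp$, and it suffices to show that $\mathcal R$ has codimension at most $n$.

Chebotarev's theorem states that, for prime $n$, every square submatrix of $(\omega^{la})$ is invertible (see [19]). Put $m_A=n-|\mathcal A|$ and $m_B=n-|\mathcal B|$. By the theorem, for any set $I$ of $m_B$ frequencies, $B_0$ has a basis $(v_{I,l})_{l\notin I}$ such that $v_{I,l}$ has spectrum in $I\cup\{l\}$ and $\tilde v_{I,l}(l)=1$. In the same way, $A_0$ has a basis of vectors whose spectra have size at most $m_A+1$.

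For each such basis vector $u$ of $A_0$, choose $I$ disjoint from its spectrum. This shows that $A_0\otimes B_0$ is spanned by tensors $u\otimes v$ whose two spectra meet in at most one point, the first having size at most $m_A+1$.

Consider two such tensors $u\otimes v$ and $u'\otimes v'$ with the same meeting point $l$. Scale them so that all four transforms equal $1$ at $l$. Since $m_A,m_B\le n/4$, we can choose $I$ disjoint from the spectra of $u$ and $u'$. With $v''=v_{I,l}$,
$$u\otimes v-u'\otimes v'=u\otimes(v-v'')+(u-u')\otimes v''+u'\otimes(v''-v')\in\mathcal R .$$
So each $l$ contributes at most one dimension modulo $\mathcal R$, as required.

### G.2 A Generic Choice of Basis

The tangent space $\mathcal T(z)$ at a nonzero product tensor $z=z^1\otimes\dots\otimes z^4$ is the span of the tensors obtained by changing one factor.

**Lemma 5.** *Let $\mathcal V$ be a tensor product of four finite-dimensional complex spaces, and let $t=\dim\mathcal T(z)$. If $(m+t)t<\dim\mathcal V$, then the tangent spaces at $m$ generic product tensors form a direct sum. Here "generic" means that the factors lie in a nonempty Zariski open set.*

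*Proof.* Let $c_j$ be the generic dimension of $\mathcal T(z)\cap\sum_{i\le j}\mathcal T(z_i)$. This sequence is nondecreasing and bounded by $t$. We must show that $c_{m-1}=0$. Otherwise $c_j=c_{j+1}>0$ for some $j<m+t$.

For generic $z,z_1,\dots,z_{j+1}$, the intersection is then the same for any $j$ of the $j+1$ points. Exchanging one point at a time, it is the same for two generic $j$-tuples. So some fixed nonzero vector lies in $\sum_{i\le j}\mathcal T(z_i')$ for generic $z_1',\dots,z_j'$.

The vectors with this property form a subspace that is invariant under the four general linear groups. By irreducibility it is all of $\mathcal V$. But its dimension is at most $jt<\dim\mathcal V$, a contradiction. ∎

By G.1, $S^\perp$ has a product basis $y_j=a_j\otimes b_j$. Let $\hat a_j$ and $\hat b_j$ be the components of $a_j$ and $b_j$ in $A_1$ and $B_1$. Orthogonality to $S$ does not involve these components, so we may perturb them and keep a basis of $S^\perp$.

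Apply Lemma 5 to $\mathcal V=A_1\otimes B_1\otimes A_1\otimes B_1$. Its hypothesis holds for large $d$, since $(m+t)t=O(d^3)$ and $\dim\mathcal V\ge(\delta d/4)^4$. A nonzero polynomial in $(\xi,\xi')$ cannot vanish at $(\xi,\bar\xi)$ for all $\xi$ in an open set. Hence, after a small perturbation, the tensors
$$\hat a_j\otimes\hat b_j\otimes\overline{\hat a_j}\otimes\overline{\hat b_j},\qquad j=1,\dots,m,\tag{10}$$
are nonzero and their tangent spaces form a direct sum.

In particular, the tensors obtained from (10) by deleting the first factor are linearly independent. Indeed, replacing that factor by one fixed vector gives an element of the $j$-th tangent space. The same holds for the second factor.

### G.3 Rigidity

Suppose that $\Gamma(h,w)=0$ as in Lemma 4. Let $\Pi$ be the projection onto $A_1\otimes B_1$, and write $\hat y_j=\Pi y_j$ and $\hat w_j=\Pi w_j$. We have $\Pi x_s=\Pi h_s=0$. Multiplying $\Gamma$ on the right by $\Pi$ gives
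$$\sum_j\big(y_j\hat w_j^\dagger+w_j\hat y_j^\dagger\big)=0.\tag{11}$$

Multiply also on the left by $\Pi$. The $j$-th term then lies in the tangent space at the $j$-th tensor of (10), so it vanishes. This means that $\hat w_j=it_j\hat y_j$ with $t_j$ real.

Put $w_j'=w_j-it_jy_j$. Then $\Pi w_j'=0$, and (11) becomes $\sum_jw_j'\hat y_j^\dagger=0$.

Write $w_j'=a_j'\otimes b_j+a_j\otimes b_j'$. Since $\Pi w_j'=0$, subtracting a multiple of $(a_j,-b_j)$ from $(a_j',b_j')$ lets us assume $a_j'\in A_0$ and $b_j'\in B_0$. Projecting onto $A_0\otimes B_1$ gives
$$\sum_j(a_j'\otimes\hat b_j)\,\hat y_j^\dagger=0 .$$
By the last paragraph of G.2, every $a_j'$ is zero. Symmetrically, every $b_j'$ is zero. So $w_j=it_jy_j$, and $w_j=0$ because $\langle y_j,w_j\rangle$ is real.

We are left with $\sum_s(x_sh_s^\dagger+h_sx_s^\dagger)=0$. Multiplying on the left by the projection onto $S^\perp$ shows that every $h_s$ lies in $S$. By (3), $h_s=c_sx_s$, and $c_s$ is real. The $x_s$ are orthogonal, so every $c_s$ is zero. ∎
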